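# How Much of a Corpus Must Be Read? Near-Optimal Time for Differentially Private Frequent-Substring Mining

Claude

*Autonomous unpublished manuscript*

## Abstract

Given random access to $n$ user strings of length at most $\ell$, we want to report, with $\varepsilon$-differential privacy ($\varepsilon\le 1$), the patterns that occur at least $\tau$ times and none that occurs at most $\tau/2$ times. Guo, Holland and Wu reach the near-optimal threshold $\tau=\tilde O(\ell/\varepsilon)$ in time near-linear in $N=n\ell$. We determine the time this problem needs, up to logarithmic factors. It is far below $N$ unless highly periodic patterns are involved.

For every $\tau$ above a threshold of order $\tilde O(\ell/\varepsilon)$, and on every input, our algorithm finds in time $\tilde O(EN/\tau)$ all frequent patterns whose length is at most $E$ times their smallest period. For constant $E$ this is $\tilde O(\varepsilon n)$, although the patterns may have length $\ell$. With no restriction on the patterns, the time is $\tilde O(\bar\rho N/\tau+\ell)$, where $\bar\rho$ measures the average periodicity of the input. Conversely, $\Omega(EN/\tau)$ symbols must be read even without privacy, for $E\le\ell\le\tau\le N/16$ and at least four letters.

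Privacy is not free when frequency means the number of users who hold a pattern. Over large alphabets, and in a wide range of parameters, we show that it raises the number of symbols read from $\tilde O(N/\tau)$ to $\tilde\Omega(N\ell/\tau)$, or to $\tilde\Omega(N\sqrt\ell/\tau)$ under approximate privacy.

## 1 Introduction

Phrases shared by many messages, routes shared by many passengers and motifs shared by many genomes are all frequent substrings of sensitive data. Differential privacy allows them to be published while limiting what is revealed about any one contributor.

Bernardini, Bille, Gørtz and Steiner [BBGS25] showed that the smallest frequency at which this is possible is $\tilde\Theta(\ell/\varepsilon)$. Their algorithm takes $O(n^2\ell^4)$ time. Guo, Holland and Wu [GHW26] reduced the time to near-linear in the corpus size $N=n\ell$.

Linear time need not be the end. A pattern that occurs $\tau$ times is still visible in a sample of about a $1/\tau$ fraction of the corpus, and privacy already forces $\tau$ to be at least about $\ell$. However, privacy and sublinear time are known to conflict for some problems with high-dimensional output [BFGM24], and here the output consists of patterns of all lengths.

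> *Research Question: How many symbols must a private algorithm read, and how much time does it need, to mine frequent substrings at a near-optimal threshold?*

**Our Contributions.** The answer depends on periodicity. The *exponent* of a string is its length divided by its smallest period. For each position of the corpus, take the largest exponent of a substring covering it, and let $\bar\rho$ be the average of these values. Let $\sigma$ be the alphabet size, $\beta$ the failure probability, and $\Lambda=\lceil\log(N\sigma/\beta)\rceil$. The notation $\tilde O$ hides powers of $\Lambda$.

**Theorem 1.1** (Informal version of Theorems 4.1 and 6.1). *Let $\varepsilon\le1$, $2\le E\le\ell$ and $C\ell\Lambda\log\Lambda/\varepsilon\le\tau\le N$. There is an $\varepsilon$-differentially private algorithm that, with probability $1-\beta$, reports every pattern of frequency at least $\tau$ and exponent at most $E$, reports no pattern of frequency at most $\tau/2$, and uses*
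$$\tilde O\big(\min\{EN/\tau,\ \bar\rho N/\tau+\ell\}\big)$$
*time and space. If $\sigma,\ell\ge4$ and $\tau\le N/16$, every algorithm with this accuracy and $\beta\le1/3$ reads $\Omega(EN/\tau)$ symbols on some input with $\bar\rho\le2E$, whether or not it is private.*

Taking $E=\ell$ places no restriction on the patterns and gives the problem of [GHW26]. Taking $E=2$ omits only patterns that consist of more than two consecutive copies of a shorter string. The reported patterns may still contain arbitrarily long repetitions.

| Reference | Patterns | Threshold, in units of $\ell/\varepsilon$ | Time |
|---|---|---|---|
| [BBGS25] | all | $\log\ell\,(\log^2(N/\beta)+\log\sigma)$ | $O(n^2\ell^4+\sigma)$ |
| [GHW26] | all | $\log^2(\ell\log\sigma)\log^2(N\log\sigma/\beta)$ | $O(n\ell\log\sigma+\sigma)$ |
| Theorem 4.1 | all | $\Lambda\log\Lambda$ | $\tilde O(\varepsilon n\bar\rho+\ell)$ |
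| Theorem 4.1 | exponent $\le E$ | $\Lambda\log\Lambda$ | $\tilde O(\varepsilon nE)$ |

*Table 1: Each algorithm at its smallest threshold, omitting constant factors.*

For polynomial-size alphabets, our threshold is also lower than both earlier ones. The result has three limitations. The hidden powers of $\Lambda$ are large, so the speedup is asymptotic. The speedup disappears when $E$ and $\bar\rho$ are both near $\ell$ and $\varepsilon$ is constant, as the lower bound shows it must. Finally, we separate frequencies that differ by a factor of two, whereas [BBGS25] also release counts with additive error.

Theorem 1.1 says that privacy costs only logarithmic factors in time. This is special to occurrence counts. For *document frequency*, Theorem 6.2 shows that over large alphabets pure privacy costs a factor $\tilde\Omega(\ell)$ and approximate privacy a factor $\tilde\Omega(\sqrt\ell)$.

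**Algorithm Overview.** We group patterns by their smallest period. For periods near $k$, we cut the strings into blocks of length $k$ and sample blocks at rate $\tilde O(1/\tau)$. A block meets $\Omega(k^2)$ relevant substrings, which is too many to privatize one by one. We instead summarize it by $O(\Lambda)$ points in a grid of polynomial size, so that the sampled frequency of each frequent pattern is the number of points in one rectangle. The grid is built from the output of earlier phases. One sparse histogram then reveals the new frequent patterns and estimates their counts.

A user has only about $\ell/k$ blocks. The privacy costs of the phases therefore form a geometric series, and sampling alone pays for them.

**Organization.** Section 2 defines the problem and Section 3 collects tools. Sections 4 and 5 present and analyze the algorithm. Section 6 gives the lower bounds and Section 7 concludes. Appendix A contains a deferred proof, and Appendix B discusses related work.

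## 2 Problem Setup

### 2.1 Notation

The dataset is $D=(S_1,\dots,S_n)$, where each $S_i$ is a string of length at most $\ell$ over $\Sigma=[\sigma]$, with $\sigma\ge2$. For a nonempty pattern $P$, let $f(P)$ be its total number of occurrences, overlaps included. We call $P$ *frequent* if $f(P)\ge\tau$ and *infrequent* if $f(P)\le\tau/2$. Logarithms written $\log$ are binary.

We write $\operatorname{per}(P)\le|P|$ for the smallest period of $P$, and $\operatorname{ex}(P)=|P|/\operatorname{per}(P)$ for its exponent. For $t\ge|P|$, the string $P^{\langle t\rangle}$ extends $P$ to length $t$ with period $\operatorname{per}(P)$. Let $\rho(i,j)$ be the largest exponent of a fragment of $S_i$ containing position $j$, with $\rho(i,j)=1$ for $|S_i|<j\le\ell$. Then $\bar\rho=N^{-1}\sum_{i,j}\rho(i,j)$.

A *probe* $(i,j)$ returns $S_i[j]$, or an end marker, in unit time. We use a word RAM with $O(\Lambda)$-bit words and the usual idealization that arithmetic on noise values and sampling from standard distributions take unit time.

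### 2.2 Privacy Guarantee

Two distributions are *$\varepsilon$-indistinguishable* if their probabilities on every event differ by a factor of at most $e^\varepsilon$. An algorithm is *$\varepsilon$-DP* if its outputs are $\varepsilon$-indistinguishable on any two datasets that differ in one user's entire string. In $(\varepsilon,\delta)$-DP, an additive slack $\delta$ is also allowed. As in earlier work, privacy concerns the output and not the running time or memory accesses.

### 2.3 Differentially Private Frequent Substring Mining

**Definition 2.1.** A set $\mathcal C$ of patterns is *$(\tau,E)$-valid* if it contains every frequent pattern of exponent at most $E$ and no infrequent pattern.

For $E\ge\ell$ this is the Inclusion-Exclusion Criterion of [GHW26] with thresholds $(\tau,\tau/2)$. A valid set may be too large to list within our time bound, so we output it as a path-compressed trie. The trie supports enumeration, and membership queries in $O(|P|\log\sigma)$ time, without access to $D$.

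## 3 Preliminaries

### 3.1 Privacy

We use adaptive composition and post-processing freely [DR14].

**Lemma 3.1** (Sparse histogram [CPST12]). *Let $h:U\to\mathbb N$ be a histogram on a finite, indexed universe. Let $\Delta>0$, $\eta\in(0,1)$ and $\alpha=\Delta\ln(|U|/\eta)$. Obtain $\tilde h$ by adding independent $\mathrm{Lap}(\Delta)$ noise to each entry and zeroing every result that is at most $2\alpha$.*

1. *Inputs at $L_1$ distance $s$ give $(s/\Delta)$-indistinguishable outputs.*
2. *With probability $1-\eta$, we have $\|\tilde h-h\|_\infty\le3\alpha$, and $\tilde h(u)\ne0$ implies $h(u)>\alpha$.*
3. *The time is $(1+|\operatorname{supp}h|+|\operatorname{supp}\tilde h|)\operatorname{polylog}|U|$.*

Item 2 holds whenever all noise values are at most $\alpha$ in absolute value. For item 3, the empty entries that survive are generated by geometric jumps through $U$.

**Lemma 3.2** (AboveThreshold [DR14]). *Given a sequence of counts of sensitivity one, add $\mathrm{Lap}(2\Delta)$ to a threshold and independent $\mathrm{Lap}(4\Delta)$ to each count. Releasing the first index whose noisy count is below the noisy threshold is $(1/\Delta)$-DP.*

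We apply amplification by sampling [KLNRS11] to parts of a user's string.

**Lemma 3.3** (Sampling slots). *Suppose each user has $m$ slots, whose contents are determined by that user's string and public information. Let $\mathcal M$ act on multisets of contents, and suppose that adding one content gives $1$-indistinguishable outputs. Keeping each slot independently with probability $q$ and running $\mathcal M$ on the kept contents is $3qm$-DP.*

*Proof.* Change the content of one slot, and condition on which other slots are kept. Let $p$ be the probability of an event when this slot is dropped. With either content, the probability of the event lies between $(1-q+q/e)p\ge e^{-q}p$ and $(1-q+qe)p\le e^{2q}p$. Now change the user's $m$ slots one at a time. ∎

### 3.2 Concentration and Periodicity

**Lemma 3.4** (Chernoff bounds). *Let $X$ be a sum of independent variables in $[0,w]$.*

1. *If $\mathbb EX\ge\mu$, then $\Pr[X<0.9\mu]\le e^{-\mu/(200w)}$.*
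2. *If $\mathbb EX\le\mu/2$, then $\Pr[X>0.6\mu]\le e^{-\mu/(200w)}$.*
3. *$\Pr[X>2\,\mathbb EX+w\ln(1/\eta)]\le\eta$.*

A *$g$-gram* is a string of length $g$.

**Lemma 3.5.**

1. *Two occurrences of $u$ in a string start at least $\operatorname{per}(u)$ apart.*
2. *Every substring of $w$ of length at least $2\operatorname{per}(w)$ has smallest period $\operatorname{per}(w)$.*
3. *If $|w|\ge g\ge4$ and every $g$-gram of $w$ has a period of at most $g/4$, then $\operatorname{per}(w)\le g/4$.*

*Proof.* For (1), the shift between overlapping occurrences is a period of $u$. For (2), let $p=\operatorname{per}(w)$ and suppose the substring has a period $p'<p$. By the periodicity lemma [FW65] it has period $\gcd(p,p')$. It contains a full period of $w$, so $w$ has period $\gcd(p,p')$, a contradiction. For (3), apply (2) to the overlap of consecutive $g$-grams. They all have the same smallest period, and this is a period of $w$. ∎

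## 4 Algorithm

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$, let $E\ge2$ be an integer, and let*
$$C\,\ell\Lambda\log\Lambda/\varepsilon\ \le\ \tau\ \le\ N .$$
*There is an $\varepsilon$-DP algorithm that, on every dataset and with probability at least $1-\beta$, outputs a $(\tau,E)$-valid set using $\tilde O(\min\{EN/\tau,\ \bar\rho N/\tau+\ell\})$ probes, time and space. The algorithm need not know $\bar\rho$.*

### 4.1 Prior Techniques

Both [BBGS25] and [GHW26] double the pattern length in each phase and take exact counts from an index of the entire corpus. The two obvious ways to add sampling do not suffice. If we sample whole users at rate $q$, each sampled user still has sensitivity about $\ell$, and the threshold becomes about $\ell/q$. If we sample starting positions at rate $\tilde O(1/\tau)$, the threshold is right. But following one sampled suffix may take $\ell$ probes, which cancels the saving.

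We use position sampling only for short periods. For long periods, all starting positions in a block share one read. We retain an idea of [GHW26]: longer candidates are described by concatenating paths in a trie built from earlier output.

### 4.2 Overview

For sufficiently large constants $C_1$, $C_0$ and $C$, chosen in this order, set
$$\eta=\frac{\beta}{10\Lambda},\qquad H=32\Big\lceil\log\frac{8N(\ell+2)}{\eta}\Big\rceil,\qquad \mu_1=C_1\Lambda^6,\qquad \mu_0=C_0\Lambda\log\Lambda .$$
Let $K$ be the least power of two that is at least $\mu_1$.

A *base phase* handles periods below $K$. Then *phase $k$* handles periods in $[k,2k)$, for $k=K,2K,4K,\dots$ while $k\le\min\{\ell,N/\tau\}$. This covers all frequent patterns, because Lemma 3.5(1) gives $f(P)\le N/\operatorname{per}(P)$.

Each phase publishes some strings, called *carriers*, and *reports* some fragments of them by their endpoints. The output $\mathcal C$ consists of all nonempty substrings of reported fragments. A carrier itself need not be frequent.

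### 4.3 The Base Phase

The slots are the $N$ positions, and each is kept with probability $\mu_0/\tau$. The content of slot $(i,j)$ is a pair $(y,s)$. Here $y=S_i[j..j+2K-1]$, cut at the end of the string, and $s$ is the largest $t\le EK$ for which $y^{\langle t\rangle}$ starts at $j$. If $y$ is empty, then $s=0$.

Let $r=\log(2K)+1$. Each histogram below uses Lemma 3.1 with $\Delta=2r+1$ and failure probability $\eta/r$. An entry is *accepted* if its noisy count is at least $0.75\mu_0$.

**Step A: doubling.** For $j=0,\dots,r-1$, each content votes for the prefix of $y$ of length $2^j$, provided this prefix exists and lies in the current universe. The universe is $\Sigma$ for $j=0$ and $A_{j-1}\times A_{j-1}$ afterwards. Let $A_j$ be the set of accepted strings.

**Step B: all lengths up to $2K$.** A string of length $t\le2K$ is a *candidate* if its prefix and suffix of length $2^{\lfloor\log t\rfloor}$ both lie in $A_{\lfloor\log t\rfloor}$. The universe consists of the triples (length, prefix, suffix).

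Each content starts with $(lo,hi)=(0,2K+1)$, and we run $r$ rounds. In a round, each content with $hi-lo>1$ sets $t=\lfloor(lo+hi)/2\rfloor$ and votes for $y[1..t]$, if this prefix exists and is a candidate. We then release the histogram of the votes. The content sets $lo=t$ if it voted for an accepted string, and $hi=t$ otherwise. We report all accepted strings.

**Step C: periodic extension.** For each $u\in A_{r-1}$, consider for $t=2K+1,\dots,\min\{EK,\ell\}$ the number of contents with $y=u$ and $s\ge t$. Apply Lemma 3.2 to these counts, with threshold $0.75\mu_0$ and the same $\Delta$. Report $u^{\langle t\rangle}$ for the last $t$ passed before stopping, if there is one.

In this phase each reported string is its own carrier.

### 4.4 Anchors

Fix a phase $k$ and put $g=k/2$. A *block* is a range of positions $(jk,(j+1)k]$ of one user. A $g$-gram is *rough* if its smallest period exceeds $g/4$.

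Give each $g$-gram an independent uniform priority in $[0,1]$. The priority of a position is that of the $g$-gram starting there, if it exists and is rough, and is $\infty$ otherwise. A position is an *anchor* if its priority is finite and is minimal in some interval of $g+1$ consecutive positions containing it. Ties are allowed.

**Lemma 4.2.**

1. *Every $P$ with $k\le\operatorname{per}(P)<2k$ has a factorization $P=LR$, with $|L|\le4k$ and $|R|\ge g$, such that $R$ starts at an anchor in every occurrence of $P$.*
2. *With probability at least $1-\eta$, no block of $D$ contains more than $H$ anchors.*

*Proof.* (1) Let $P'$ be the prefix of $P$ of length $\min\{|P|,4k\}$. By Lemma 3.5(2), $\operatorname{per}(P')=\operatorname{per}(P)\ge k$. So $P'$ contains a rough $g$-gram, by Lemma 3.5(3). Start $R$ at a rough $g$-gram of $P'$ with least priority. As $P'$ has at least $k-g+1=g+1$ positions at which a $g$-gram starts, the required interval lies inside $P'$.

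(2) The interval witnessing an anchor $a$ contains a multiple $z$ of $g$ with $|z-a|\le g$. A block allows four values of $z$. From each, scan $g+1$ positions in each direction, giving eight scans.

In one scan, list the distinct rough $g$-grams in order of first appearance. If $a$ is witnessed through this scan, its $g$-gram has smaller priority than all earlier entries of the list. Let $X$ count such record entries. The $j$-th entry is a record with probability $1/j$, independently of the others. Hence $\mathbb E\,2^X\le\prod_{j\le g+1}(1+1/j)=g+2$, and $\Pr[X>H/32]\le\eta/(8N)$.

By Lemma 3.5(1), a rough $g$-gram appears at most four times in a scan. A union bound over the eight scans of each of at most $N$ blocks finishes the proof. ∎

### 4.5 Patterns as Rectangles

The context of an anchor can take $\sigma^{\Theta(k)}$ values, which is too many for an accurate private histogram. We compress it to a constant number of words using the carriers of earlier phases.

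Let $T$ be the trie of all substrings of those carriers and of their reversals. Number its nodes in preorder, with the root numbered $0$. Let $B$ be the least power of two exceeding both $|T|$ and $4\ell$.

**Codes.** Let $|w|\le4k$, and let $v$ be the longest prefix of $w$ in $T$. Let $t$ be the largest length such that $v^{\langle t\rangle}$ is a prefix of $w$, with $t=0$ if $v$ is empty. The first *phrase* of $w$ is $w[1..t]$, and its two *digits* are the number of $v$ and $t$. Repeat on the rest of $w$ until there are eight phrases, some possibly empty. Their sixteen digits, most significant first, form the base-$B$ number $\operatorname{code}(w)$. Call $w$ *parsable* if these phrases cover it.

Any sixteen-digit number $X$ can be decoded. Replace each digit pair $(v,t)$ by $v^{\langle\max\{t,|v|\}\rangle}$, or by the empty string if the first digit names the root or no node. Concatenate the results and truncate to length $4k$. This gives $\operatorname{dec}(X)$.

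**Lemma 4.3.** *Prefixes of parsable strings are parsable. For each parsable $u$ there is an interval $I(u)$ such that:*

1. *$u$ is a prefix of $\operatorname{dec}(X)$ for every $X\in I(u)$;*
2. *for $|w|\le4k$, we have $\operatorname{code}(w)\in I(u)$ if and only if $u$ is a prefix of $w$.*

*Proof.* A phrase and its digits are determined by the symbols of the phrase and the one symbol following it. So if $u$ is a prefix of $w$, the two parses agree until a phrase reaches the end of $u$. This proves the first claim.

For empty $u$, let $I(u)$ be the full range. Otherwise let $u'$ be the last nonempty phrase of $u$, and let $v$ be its longest prefix in $T$. The set $I(u)$ consists of the numbers that agree with $\operatorname{code}(u)$ on all phrases before $u'$ and whose next digit pair satisfies the following condition:

- If $v=u'$, the pair names a node in the subtree of $u'$.
- If $v\ne u'$, the pair names $v$ and has second digit at least $|u'|$.

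Later digits are free. Both cases give an interval, and (1) is immediate. Since $\operatorname{dec}(\operatorname{code}(w))$ is a prefix of $w$, (1) gives the forward direction of (2).

Conversely, let $u$ be a prefix of $w$. The earlier phrases agree, and the rest of $w$ begins with $u'$. In the first case, its longest prefix in $T$ extends $u'$. In the second case, that prefix is $v$, and its period continues for at least $|u'|$ symbols. ∎

**Points.** For a position $a$ of $S_i$, let $x$ be the $4k$ symbols before $a$, and let $y$ be the $4k$ symbols starting at $a$. Both are cut at the ends of $S_i$. Let $s(a)$ be the largest $t\le2Ek$ such that $y^{\langle t\rangle}$ starts at $a$. The *point* of $a$ is
$$\big(B\cdot\operatorname{code}(x^{\rm rev}),\ \ B\cdot\operatorname{code}(y)+s(a)\big)\in[0,2^b)^2,\qquad b=17\log B .$$

Conversely, every grid point decodes to a pair $(x,y)$. Apply $\operatorname{dec}$ to the first sixteen digits of each coordinate, and reverse the first result. If $|y|=4k$ and the last digit $s$ of the second coordinate exceeds $4k$, replace $y$ by $y^{\langle s\rangle}$.

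**Rectangles.** A pair $(L,R)$ is *admissible* if $L^{\rm rev}$ is parsable, $|R|\ge g$, and one of the following holds:

- $|R|\le4k$ and $R$ is parsable.
- $4k<|R|\le\min\{2Ek,\ell\}$, the prefix $R_0=R[1..4k]$ is parsable, and $R=R_0^{\langle|R|\rangle}$.

For such a pair, define the rectangle $\operatorname{box}(L,R)$ as follows. In the first coordinate, the first sixteen digits must lie in $I(L^{\rm rev})$. In the second coordinate, they must lie in $I(R)$ if $|R|\le4k$. If $|R|>4k$, they must equal $\operatorname{code}(R_0)$, and the last digit must be at least $|R|$. Lemma 4.3 gives the next statement directly.

**Corollary 4.4.** *Let $(L,R)$ be admissible. The point of $a$ lies in $\operatorname{box}(L,R)$ if and only if $LR$ occurs with $R$ starting at $a$. Every grid point of $\operatorname{box}(L,R)$ decodes to a pair $(x,y)$ in which $L$ is a suffix of $x$ and $R$ is a prefix of $y$.*

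### 4.6 Computing Noisy Frequency Counts

A *cell* is a product of two dyadic intervals of $[0,2^b)$. There are fewer than $4^{b+1}$ cells, and each point lies in $(b+1)^2$ of them. Every rectangle has a canonical partition into at most $4b^2$ cells.

> **Algorithm 1: Phase $k$.**
>
> 1. Keep each block with probability $\mu_1/\tau$. Its content is the list of points of its anchors, truncated to the first $H$.
> 2. Count the kept points in each cell. Release this histogram by Lemma 3.1, with $\Delta=H(b+1)^2$ and failure probability $\eta$.
> 3. Say that an admissible pair $(L,R)$ *passes* if the noisy counts in the canonical partition of $\operatorname{box}(L,R)$ sum to at least $0.75\mu_1$.
> 4. For each cell with a nonzero noisy count, decode its lower-left corner to $(x,y)$ and publish the carrier $xy$.
> 5. For each such $(x,y)$ and each suffix $L$ of $x$, including the empty one, consider the prefixes $R$ of $y$ for which $(L,R)$ is admissible. Their lengths form an interval. Binary search this interval, moving up after a pass and down otherwise. Report the longest $LR$ that was tested and passed, if there is one.

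## 5 Analysis

Theorem 4.1 follows from Lemmas 5.1–5.4. The base phase fails with probability at most $4\eta$. Each of the at most $\Lambda$ later phases adds $3\eta$, and the time bound adds $\eta$. The total is at most $\beta$.

### 5.1 Correctness

**Lemma 5.1.** *With probability at least $1-4\eta$, the base phase reports no infrequent string, and every frequent $P$ with $\operatorname{per}(P)<K$ and $\operatorname{ex}(P)\le E$ is a prefix of a reported string.*

*Proof.* Let $c(P)$ count the kept positions at which $P$ starts. At most $N^2$ patterns occur in $D$. By Lemma 3.4, with probability $1-\eta$ every frequent $P$ has $c(P)\ge0.9\mu_0$ and every infrequent $P$ has $c(P)\le0.6\mu_0$.

With probability $1-2\eta$, all $2r$ histograms satisfy Lemma 3.1(2). Then accepted strings occur in $D$, so $|A_j|\le N$ and each universe has size at most $\max\{\sigma,2KN^2\}$. As $r=O(\log\Lambda)$, all histogram errors are $O(\Lambda\log\Lambda)$, which is at most $0.1\mu_0$. Step C uses at most $N(\ell+1)$ noise values. With probability $1-\eta$, each is at most $0.05\mu_0$ in absolute value.

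Assume these events. Every reported string has $c\ge0.65\mu_0$, so it is not infrequent. Every string with $0.9\mu_0$ votes is accepted. By induction, $A_j$ contains all frequent strings of length $2^j$. Hence all frequent strings of length at most $2K$ are candidates.

Let $P$ be frequent with $|P|\le2K$, and suppose no string accepted in Step B has prefix $P$. We claim that all contents beginning with $P$ always share one pair $(lo,hi)$, with $lo<|P|<hi$. Consider their common midpoint $t$.

- If $t<|P|$, they all vote for $P[1..t]$, which is accepted.
- If $t>|P|$, none votes for an accepted string, by assumption.
- If $t=|P|$, then $P$ is accepted, contrary to assumption.

This proves the claim. But $hi-lo\le1$ after $r$ rounds, a contradiction.

Finally, let $P$ be frequent with $|P|>2K$, $\operatorname{per}(P)<K$ and $\operatorname{ex}(P)\le E$. Then $|P|\le EK$. By Lemma 3.5(2), $P=u^{\langle|P|\rangle}$ for $u=P[1..2K]\in A_{r-1}$. The count at length $t$ in Step C is $c(u^{\langle t\rangle})$, so that step passes every $t\le|P|$. ∎

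Define the *weight* of a block in phase $k$ as $W=8k+\max_a s(a)$, where $a$ ranges over its positions. The maximum is $0$ for a block beyond the end of the string. Weights do not depend on the algorithm's randomness.

**Lemma 5.2.** *Suppose all earlier phases satisfy the conclusions of Lemma 5.1 and of this lemma. With probability at least $1-3\eta$, phase $k$ has the following properties.*

1. *It publishes at most as many carriers as there are kept blocks. Their total length is at most the total weight of the kept blocks.*
2. *It reports no infrequent string.*
3. *Every frequent $P$ with $k\le\operatorname{per}(P)<2k$ and $\operatorname{ex}(P)\le E$ is a prefix of a reported fragment.*

*Proof.* Strings reported in the base phase occur in $D$, and every weight is at most $9\ell$. So the earlier carriers have total length $N^{O(1)}$, and $b=O(\Lambda)$ with an absolute constant. We assume three events, each of which fails with probability at most $\eta$.

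- *Anchors.* No block has more than $H$ anchors (Lemma 4.2).
- *Noise.* Lemma 3.1(2) holds. Here $\alpha=O(\Lambda^4)$, so the error on every rectangle is at most $12b^2\alpha\le0.1\mu_1$.
- *Sampling.* For a pair $(L,R)$ in which $R$ begins with a rough $g$-gram, let $c(L,R)$ count the occurrences of $LR$ in which $R$ starts in a kept block. Then $c(L,R)\ge0.9\mu_1$ if $LR$ is frequent, and $c(L,R)\le0.6\mu_1$ if $LR$ is infrequent.

For the last event, a block contributes at most $8$ to $c(L,R)$ by Lemma 3.5(1), and at most $N^3$ pairs occur in $D$. So Lemma 3.4 applies.

(1) A cell with a nonzero noisy count contains more than $\alpha\ge\Delta$ points. The last digit of the left endpoint of a dyadic interval is at most the last digit of each of its elements. Thus the cell's carrier has length at most $8k+s(a)$ for every anchor $a$ whose point lies in the cell. Spread the carrier's length equally over those points, so that each pays at most $W/\Delta$ for the weight $W$ of its block. A block accounts for at most $\Delta$ point–cell incidences, so it pays at most $W$ in total. Charging one unit per carrier in the same way bounds their number.

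(2) If $(L,R)$ passes, its rectangle contains at least $0.65\mu_1$ kept points. By Corollary 4.4, these are distinct occurrences of $LR$ in which $R$ starts at an anchor of a kept block. As $|R|\ge g$, the string $R$ begins with a rough $g$-gram. Hence $c(L,R)>0.6\mu_1$, and $LR$ is not infrequent.

(3) We first show that every frequent $u$ with $|u|\le4k$ is parsable. Suppose a phrase starts inside $u$. Let $w$ be the next $g$ symbols, or the rest of $u$ if fewer remain. It suffices to show that the phrase covers $w$, since $8g=4k$.

Put $p=\operatorname{per}(w)<k$. The prefix of $w$ of length $\min\{|w|,2p\}$ is frequent, has smallest period $p$, and has exponent at most $2$. An earlier phase has therefore placed it in $T$. If $w\in T$, the phrase covers $w$. Otherwise the longest prefix $v$ of $w$ in $T$ has length at least $2p$. Then $\operatorname{per}(v)=p$ by Lemma 3.5(2), and the periodic extension of $v$ covers $w$. The same argument shows that $u^{\rm rev}$ is parsable.

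Now factor $P=LR$ as in Lemma 4.2. We have $|R|\le\min\{2Ek,\ell\}$. If $|R|>4k$, then $R[1..4k]$ has smallest period $\operatorname{per}(P)$ by Lemma 3.5(2). So $(L,R)$ is admissible.

No anchor was discarded, so $\operatorname{box}(L,R)$ contains $c(L,R)\ge0.9\mu_1$ kept points. These points also lie in $\operatorname{box}(L,R')$ for every prefix $R'$ of $R$ with $|R'|\ge g$. Hence all these pairs pass. In particular, some cell inside $\operatorname{box}(L,R)$ has a nonzero noisy count.

By Corollary 4.4, the corner of this cell decodes to a pair $(x,y)$ with $L$ a suffix of $x$ and $R$ a prefix of $y$. In the binary search for this $L$, every length up to $|R|$ passes. The search therefore ends at a passing length of at least $|R|$. ∎

A substring occurs at least as often as any string containing it. So these two lemmas show that $\mathcal C$ is $(\tau,E)$-valid.

### 5.2 Privacy

**Lemma 5.3.** *The algorithm is $\varepsilon$-DP.*

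*Proof.* In the base phase, given the previous releases, a content casts at most one vote in each of $2r$ histograms. It also affects at most one run of Step C, with sensitivity one. Adding a content therefore gives $1$-indistinguishable outputs. By Lemma 3.3, the phase costs $3\ell\mu_0/\tau\le\varepsilon/2$.

For phase $k$, fix the earlier output and the priorities, which are drawn independently of the data. This fixes $T$, $b$ and $\Delta$. Each user has $\lceil\ell/k\rceil\le2\ell/k$ blocks, whose contents depend only on that user's string. Because contents are truncated to $H$ points, adding one always changes the histogram by at most $\Delta$. Steps 3–5 are post-processing. The sampling rate is at most one, as the phase runs only if $\mu_1\le k\le\ell\le\tau$.

By Lemma 3.3, these phases together cost at most
$$\sum_{k=K,2K,\dots}3\cdot\frac{\mu_1}{\tau}\cdot\frac{2\ell}{k}\ \le\ \frac{12\mu_1\ell}{K\tau}\ \le\ \frac{12\ell}{\tau}\ \le\ \frac\varepsilon2 .$$
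None of the accuracy events was used. ∎

### 5.3 Performance

**Lemma 5.4.** *Except with additional probability $\eta$, on the events of Section 5.1 the algorithm uses $\tilde O(\min\{EN/\tau,\ \bar\rho N/\tau+\ell\})$ time and space.*

*Proof.* Give a base-phase slot with content $(y,s)$ weight $1+s$. Let $\mathcal W$ be the total weight of the kept slots over all phases. We first show that the time is $\tilde O(1+\mathcal W)$. Kept slots are generated by geometric jumps, so the other slots cost nothing.

*Base phase.* Since $K=\tilde O(1)$, reading a content and casting its votes takes $\tilde O(1+s)$ time. Every accepted string received a vote. Step C stops for $u$ no later than one step after the largest $s$ among the contents with $y=u$. So the time and the total length of the carriers are within the bound.

*Building $T$.* By Lemma 5.2(1), all carriers have total length $\tilde O(\mathcal W)$. In each phase we represent $T$ by their generalized suffix tree, including the reversals. Sums of edge lengths give the preorder numbers of implicit nodes.

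*Processing a block.* We read the $O(k)$ symbols around the block. A $g$-gram that is not rough contains a piece of length $g/2$ starting at a multiple of $g/2$. By Lemma 3.5(2), it has the same smallest period as that piece. So we find all such $g$-grams by computing the periods of $O(1)$ pieces and extending them in both directions.

Suffix sorting the windows read in the phase identifies equal $g$-grams, and priorities are drawn only for the $g$-grams seen. Sliding-window minima give the anchors. Each of at most $H$ points needs sixteen walks in $T$, $O(1)$ linear-time period computations, and $s(a)+1$ further probes. The block thus costs $\tilde O(W)$.

*Reporting.* The histogram costs $\tilde O(1)$ per kept block. For each carrier, one parse of $x^{\rm rev}$ and one of the first $4k$ symbols of $y$ give the intervals $I(\cdot)$ of all their parsable prefixes. Each test then takes $\tilde O(1)$ time, and Step 5 takes $\tilde O(k)$. Lemma 5.2(1) bounds the total.

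Finally, for each position of each carrier, we compute the farthest end of a reported fragment covering it. Cutting the suffix tree of the carriers at these depths gives the compressed trie of $\mathcal C$.

*Bounding $\mathcal W$.* In the base phase, $s\le\min\{EK,\ \ell,\ 2K\rho(i,j)\}$. So the weights of all slots sum to $\tilde O(N\min\{E,\bar\rho\})$.

In phase $k$ there are at most $2N/k$ blocks, each of weight $O(Ek)$. Their weights therefore sum to $O(EN)$. Moreover, if $s(a)\ge2k$, the fragment of length $s(a)$ starting at $a$ covers the entire next block and has exponent at least $s(a)/(4k)$. Hence
$$W\le10k+4\sum_{j\in\text{next block}}\rho(i,j),$$
and the weights also sum to $O(\bar\rho N)$.

All sampling rates are $\tilde O(1/\tau)$, so $\mathbb E\,\mathcal W=\tilde O(\min\{E,\bar\rho\}N/\tau)$. As $k\le\min\{\ell,N/\tau\}$, each single weight is $\tilde O(\min\{EN/\tau,\ell\})$. Lemma 3.4(3) completes the proof. ∎

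## 6 Lower Bounds

### 6.1 The Dependence on Periodicity Is Necessary

**Theorem 6.1.** *Let $\sigma,\ell\ge4$ and $2\le E\le\ell\le\tau\le N/16$. Any algorithm, private or not, that outputs a $(\tau,E)$-valid set with probability at least $2/3$ makes $\Omega(EN/\tau)$ probes in expectation on some input. This holds even if every substring of the input is promised to have exponent at most $2E$.*

*Proof.* Let $h=\max\{1,\lfloor E/4\rfloor\}$. Each string consists of $\lfloor\ell/(3h+1)\rfloor$ *segments*. The $j$-th segment begins with a separator, which is the $j$-th letter of the cube-free Thue–Morse word over $\{\mathtt c,\mathtt d\}$. It continues with $\mathtt a^{3h}$, in which one of the middle $h$ letters, chosen uniformly and independently, is replaced by $\mathtt b$. Call this dataset $D_0$. The pattern $P=\mathtt a^{2h}$ has exponent at most $E$ and does not occur in $D_0$.

There are at least $N/(8h)$ segments. Form $G\ge N/(32\tau)$ disjoint groups of $\lceil\tau/h\rceil$ segments each. Obtain $D_1$ by choosing a uniform group and turning its $\mathtt b$'s into $\mathtt a$'s. Then $P$ is frequent in $D_1$.

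Both datasets satisfy the promise. A fragment without a separator has length at most $3h\le2E$. If a fragment of exponent at least $3$ contained a separator, its period would be a multiple of $3h+1$. Its separators would then contain a cube, which is impossible.

Suppose the algorithm makes $Q$ probes in expectation on $D_0$. Fix its coins and all segments but one. It probes the middle positions of that segment in a fixed order, and makes some number $t\le h$ of distinct such probes if it never sees the $\mathtt b$. It finds the $\mathtt b$ with probability $t/h$, and makes at least $t/2$ probes there in expectation. Summing over segments, it finds at most $2Q/h$ letters $\mathtt b$ in expectation.

With the same coins, the runs on $D_0$ and $D_1$ agree unless the first finds a $\mathtt b$ in the chosen group. This has probability at most $2Q/(hG)$. The outputs must differ with probability at least $1/3$. Hence $Q\ge hG/6=\Omega(EN/\tau)$. ∎

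An algorithm for the unrestricted problem is valid for every $E$. So the factor $\bar\rho$ in Theorem 4.1 is also necessary in the worst case.

### 6.2 Document Frequency

The *document frequency* of $P$ is the number of strings $S_i$ that contain it. Without privacy, $\tilde O(N/\tau)$ probes suffice in expectation to mine all patterns by document frequency: read each user completely with probability $\tilde O(1/\tau)$. With privacy, even single letters need many more.

**Theorem 6.2.** *There is a constant $C$ with the following property. Let $\varepsilon\le1$, $\sigma\ge N$ and $\ell\ge C\log^3N$, and let $\tau$ be an integer with $C\log N\le\tau\le n/2$. Suppose an algorithm, with probability at least $2/3$, outputs every letter of document frequency at least $\tau$ and none of document frequency at most $\tau/2$. Let $Q$ be its worst-case expected number of probes.*

1. *If it is $\varepsilon$-DP, then $Q=\Omega\big(N\ell/(\tau\log^4N)\big)$.*
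2. *If it is $(\varepsilon,\delta)$-DP with $\delta\le1/(100n)$, then $Q=\Omega\big(N\sqrt\ell/(\tau\log^{5/2}N)\big)$.*

The proof is in Appendix A. Both bounds are nearly matched by known tools. Let $\alpha$ be the document-counting error of [BBGS25] at privacy parameter $1$. It is $\tilde O(\ell)$ under pure privacy and $\tilde O(\sqrt{\ell\log(1/\delta)})$ under approximate privacy. When $\tau$ exceeds a constant multiple of $\alpha/\varepsilon$, one can run their algorithm on users sampled at rate $\Theta(\alpha/\tau)$. This uses $O(N\alpha/\tau)$ probes in expectation.

## 7 Conclusion

Above a near-optimal privacy threshold, mining frequent substrings of exponent at most $E$ takes $\tilde\Theta(EN/\tau)$ time in the range covered by Theorems 4.1 and 6.1, with or without privacy. For bounded exponents, polylogarithmically many symbols per user suffice on average. Mining by document frequency behaves differently, because there privacy has a polynomial cost. The main task left open is to reduce the logarithmic factors in the running time, starting with the sample size $\mu_1=\Theta(\Lambda^6)$, far enough for practical use.

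## A Deferred Proofs from Section 6.2

We use the following consequence of the approximate degree of OR and linear programming duality.

**Lemma A.1** ([NS94, BIVW16]). *For each $d\ge1$ there are $M=O(d^2)$, with $M>d$, and distributions $\omega_0,\omega_1$ on $\{0,1\}^M$ whose projections on any $d$ coordinates coincide, such that a sample is nonzero with probability at most $0.1$ under $\omega_0$ and at least $0.9$ under $\omega_1$.*

*Proof of Theorem 6.2.* Put $d=\lceil\log(100N)\rceil$, $m=\lfloor\ell/M\rfloor$ and $u=\lfloor m(d+1)/6\rfloor$.

**The distribution.** For $\theta\in\{0,1\}^m$, define a distribution $\nu_\theta$ on strings. Give each letter $j\in[m]$ a set of $M$ *tiles*, whose bits are drawn from $\omega_{\theta_j}$, independently for different letters. Arrange all $mM$ tiles in uniformly random order. A tile shows its letter if its bit is $1$, and a blank otherwise.

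Divide the users into $G=\lfloor n/(2\tau)\rfloor$ groups of $n'=2\tau$ users. Each group has its own $m$ letters, and leftover users hold blanks. In each part below the groups are drawn independently. Some group receives at most $Q/G$ probes in expectation. We fix this group and treat all other data as part of the algorithm's coins. Let $\hat\theta\in\{0,1\}^m$ indicate which of the group's letters are output.

**Exposure.** For the analysis, let the *transcript* record the coins and the identity and bit of every probed tile. A user is *exposed* if more than $d$ of their tiles for one letter have been probed. We need two facts.

(F1) For fixed coins and independent users, the probability of a transcript is a product of one factor per user. By Lemma A.1, the factor of an unexposed user is the same under every $\nu_\theta$.

(F2) The expected number of users exposed within their first $u$ distinct probes is at most $0.01$. Indeed, whatever the algorithm does, each new probe reveals a uniformly random unseen tile of that user. So this expectation is at most
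$$n\,m\binom{u}{d+1}m^{-(d+1)}\le N(e/6)^{d+1}\le0.01 .$$

**Part 1.** Draw $\theta$ uniformly, and draw the group's strings independently from $\nu_\theta$. By Hoeffding's inequality, with probability $0.99$ all letters with $\theta_j=1$ have document frequency at least $\tau$, and all others at most $\tau/2$.

Put $\kappa=10Q/(Gu)$. By accuracy, Markov's inequality and (F2), with probability at least $1/2$ we have $\hat\theta=\theta$ and at most $\kappa$ users are exposed. That is,
$$\sum_\theta\Pr\nolimits_{\nu_\theta}[\hat\theta=\theta,\ \text{at most }\kappa\text{ users exposed}]\ge2^{m-1}.$$

Now let $\lambda=1/n'$, and draw each user instead from $\nu'_\theta=(1-\lambda)\nu_{\mathbf 0}+\lambda\nu_\theta$. By (F1), this leaves the factors of unexposed users unchanged, and it multiplies every other factor by at least $\lambda$. Thus
$$\sum_\theta\Pr\nolimits_{\nu'_\theta}[\hat\theta=\theta]\ge\lambda^\kappa2^{m-1}.$$

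A dataset from $\nu'_\theta$ is obtained from a dataset from $\nu_{\mathbf 0}$ by replacing each user with probability $\lambda$. Group privacy therefore gives
$$\Pr\nolimits_{\nu'_\theta}[\hat\theta=\theta]\le(1-\lambda+\lambda e)^{n'}\Pr\nolimits_{\nu_{\mathbf 0}}[\hat\theta=\theta]\le e^2\Pr\nolimits_{\nu_{\mathbf 0}}[\hat\theta=\theta].$$
Summing over $\theta$ yields $\lambda^\kappa2^{m-1}\le e^2$, so $\kappa\ge(m-4)/\log n'$. Hence $Q=\Omega(Gum/\log N)=\Omega(N\ell/(\tau\log^4N))$.

**Part 2.** Draw $p_1,\dots,p_m$ independently and uniformly from $[0.1,0.9]$. User $i$ draws independent bits $\theta_{ij}$ with means $p_j$, and then a string from $\nu_{\theta_i}$. Define the score
$$Z_i=\sum_j\hat\theta_j\,\frac{\theta_{ij}-p_j}{p_j(1-p_j)} .$$
Each term has absolute value at most $10$. Differentiating the product measure gives
$$\frac{\partial}{\partial p_j}\mathbb E[\hat\theta_j\mid p]=\mathbb E\Big[\hat\theta_j\sum_i\frac{\theta_{ij}-p_j}{p_j(1-p_j)}\ \Big|\ p\Big].$$

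A user holds letter $j$ with probability at most $0.19$ when $p_j=0.1$, and at least $0.81$ when $p_j=0.9$. By accuracy and Hoeffding's inequality, $\mathbb E[\hat\theta_j\mid p]$ is at most $1/3+0.01$ in the first case and at least $2/3-0.01$ in the second. Integrating over $p_j$ and summing over $j$ gives $\sum_i\mathbb EZ_i\ge m/3$.

Condition on $p$ and a transcript in which user $i$ is unexposed. By (F1), $\theta_i$ still has its prior distribution, so $Z_i$ has conditional mean zero. Only exposed users therefore contribute to the sum.

If user $i$'s string were replaced by a fresh one, $\hat\theta$ would be independent of $\theta_i$ given $p$. Hoeffding's inequality and privacy then give $\Pr[Z_i>t]\le N^{-3}+\delta$ for some $t=O(\sqrt{m\log N})$. Consequently,
$$m/3\le t\cdot\mathbb E[\#\text{exposed}]+10mn'(N^{-3}+\delta).$$
The last term is at most $m/6$, so $\mathbb E[\#\text{exposed}]=\Omega(\sqrt{m/\log N})$. This bound exceeds $1$ when $C$ is large. By (F2), $\mathbb E[\#\text{exposed}]\le Q/(Gu)+0.01$. Hence $Q=\Omega(Gu\sqrt{m/\log N})=\Omega(N\sqrt\ell/(\tau\log^{5/2}N))$. ∎

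## B Related Work

**Private substring and prefix mining.** The closest results are [BBGS25] and [GHW26], which both index the whole corpus. Step A and the candidates of Step B follow [BBGS25]. The simultaneous binary search in Step B follows Lumberjack [LECB26]. Lebeda and Wu [LW27] record its pure-DP adaptation with sparse histograms. They also obtain optimal error for frequent prefixes in expected time linear in the input. We know of no earlier private algorithm that mines substrings of all lengths at a near-optimal threshold from polylogarithmically many symbols per user.

**Anchors and range searching.** Our anchors are minimizers [SWA03], restricted to nonperiodic fragments as in work on internal pattern matching and synchronizing sets [KRRW13, KK19]. Splitting a pattern at a sampled position and searching in two dimensions is a standard indexing method [KU96, LP21]. Those indexes order contexts using the text itself. Here the order must be public, its domain must have polynomial size, and patterns must be recoverable from noisy cells. Section 4.5 is designed to meet these three requirements.

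**Sampling strings.** Raskhodnikova, Ron, Rubinfeld and Smith [RRRS13] estimate compressibility from few probes. Bernardini et al. [BCC+25] sample positions to approximate the most frequent substrings in small space, without privacy and without sublinear time.

**Privacy versus sublinear time.** Blocki, Fichtenberger, Grigorescu and Mukherjee [BFGM24] first separated private from non-private query complexity. They use one-way marginals whose rows are secret-shared, so that a partly read row reveals nothing. Theorem 6.2 follows this strategy and shows that document frequency already has such a hiding property. Hiding multiplicities from a sampler goes back to lower bounds for distinct elements [RRSS09]. Part 1 of our proof is a packing argument [HT10] applied to a diluted distribution, and Part 2 uses a tracing score in the style of [DSSUV15].
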